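# ON THE BROWDER–HESS THEOREM WITHOUT QUASI-BOUNDEDNESS, ESCAPE PATHS AND HEMIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We show that quasi-boundedness cannot be deleted from the Browder–Hess surjectivity theorem, and we identify the obstruction. If the graph of a maximal monotone operator $T$ on a reflexive Banach space contains no *escape path of finite energy*, then $T+A$ is onto for every coercive pseudomonotone $A$, bounded or not. The converse holds when $T$ is single-valued, and for arbitrary $T$ if one scalar unknown may be added to the problem. A single-valued linear $T$ has this surjectivity property if and only if it satisfies the sector condition or its energy ball is relatively compact. In particular, the time derivative does not have it, whereas all subdifferentials of proper convex lower semicontinuous functions do. We also construct a coercive periodic hemivariational inequality, with a smooth quasi-pseudomonotone potential, that has no solution.

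*Key words and phrases:* Maximal monotone operators, pseudomonotone operators, quasi-boundedness, sector condition, mixed equilibrium problems, hemivariational inequalities.

*2020 Mathematics Subject Classification.* 47H05, 47H14, 47J20, 49J40.

## 1. INTRODUCTION

Many problems of nonlinear analysis and of contact mechanics take the form

$$\text{find } u\in\operatorname{dom}T \text{ such that } f\in Tu+Au, \tag{P}$$

where $T$ is maximal monotone and $A$ is pseudomonotone and coercive. Browder and Hess [5] solved (P) in 1972 under one further hypothesis: either $A$ is quasi-bounded or $T$ is strongly quasi-bounded. The same alternative is used in the theory of hemivariational inequalities of Naniewicz and Panagiotopoulos [17].

The theorem has been extended by Kenmochi [12], Le [14], and Asfaw and Kartsatos [2], among others, and each side of the alternative has its own degree theory [10, 11]. As far as we know, all results for a general $T$ retain some boundedness hypothesis, and no example was available to show that one is needed.

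Kalmoun [9] took a different route, through the mixed equilibrium problems of Blum and Oettli [3] and a minimax principle of the type of [4]. He solved hemivariational inequalities with no quasi-boundedness when the monotone part comes from a real lower semicontinuous convex function on a closed convex set. This raises two questions. Is the hypothesis of Browder and Hess always superfluous? If not, for which $T$ is it superfluous?

The purpose of this paper is to answer these questions. The first answer is negative, already for $T=d/dt$ on $L^2(0,1)$. The obstruction is a bounded path in the graph of $T$, called an escape path, along which a solution can be pushed until it disappears. We prove that every coercive failure of (P) produces such a path, of finite energy. Conversely, every such path produces a failure of (P), in the same space if $T$ is single-valued, and after adding one scalar unknown in general.

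The plan is as follows. Section 2 collects the definitions and tools. Section 3 contains the criterion just described (Theorem 3.3). In Section 4 we make it explicit for single-valued linear operators: quasi-boundedness is superfluous exactly when the sector condition holds or the energy ball is relatively compact. Section 5 treats operators coming from equilibrium problems and convex functions, and explains the role of the closed set in [9]. Finally, Section 6 gives an existence theorem for hemivariational inequalities and shows that the convex term in [9, Theorem 5.2] cannot be replaced by an arbitrary maximal monotone operator.

## 2. DEFINITIONS AND NOTATIONS

Throughout, $X$ is a real reflexive Banach space and $T:X\to2^{X^*}$ is maximal monotone. We call $T$ *single-valued* if each $Tu$ has at most one element. We shall use a standard consequence of maximality:

**(M)** If $u_n\rightharpoonup u$ and $u_n^*\in Tu_n$ is bounded, then $\liminf\langle u_n^*,u_n-u\rangle\ge0$. If moreover $u_n^*\rightharpoonup u^*$ and $\langle u_n^*,u_n-u\rangle\to0$, then $u^*\in Tu$.

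An operator $A:X\to2^{X^*}$ is *pseudomonotone* [5] if:

1. its values are nonempty, bounded, closed and convex;
2. it is upper semicontinuous from each finite dimensional subspace into the weak topology;
3. whenever $u_n\rightharpoonup u$, $a_n\in Au_n$ and $\limsup\langle a_n,u_n-u\rangle\le0$, there is for each $y\in X$ an $a(y)\in Au$ with $\liminf\langle a_n,u_n-y\rangle\ge\langle a(y),u-y\rangle$.

It satisfies $(S)_+$ if the premises of (3) imply $u_n\to u$. By extracting weakly convergent subsequences one obtains:

**(S)** An $(S)_+$ operator with nonempty convex values is pseudomonotone if it is locally bounded and its graph is sequentially norm$\times$weak closed.

We say that $A$ is *$x_0$-coercive at infinity* if
$$\inf_{a\in Au}\langle a,u-x_0\rangle/\|u\|\to+\infty\quad\text{as }\|u\|\to\infty .$$
It is *$x_0$-coercive* if, in addition, $\langle a,u-x_0\rangle$ is bounded below on the graph of $A$.

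A point $x_0$ is *admissible* for $T$ if $\langle u^*,u-x_0\rangle\ge-c(1+\|u\|)$ on the graph of $T$, for some constant $c$. Every point of $\operatorname{dom}T$ is admissible.

An operator is *quasi-bounded* (resp. *strongly quasi-bounded*) if, for each $M>0$, the pairs $(u,u^*)$ of its graph with $\|u\|\le M$ and $\langle u^*,u\rangle\le M\|u\|$ (resp. $\le M$) form a bounded set.

**Theorem 2.1** (Browder–Hess [5]; see also [17, Chapter 2]). *Let $x_0\in\operatorname{dom}T$, and let $A$ be pseudomonotone and $x_0$-coercive. If $A(\cdot+x_0)$ is quasi-bounded or $T(\cdot+x_0)$ is strongly quasi-bounded, then $T+A$ is onto.*

We use this theorem only for operators $A$ that are bounded on bounded sets.

Here is the central notion of the paper. An **escape path** of $T$ is a pair of norm continuous maps $\gamma:[0,\infty)\to X$ and $\gamma^*:[0,\infty)\to X^*$, with $\gamma$ bounded and $\gamma^*(t)\in T\gamma(t)$, such that whenever $t_n\to\infty$ and $\gamma(t_n)\rightharpoonup x$,

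$$\liminf\|\gamma(t_n)-x\|>0\quad\text{and}\quad\limsup\langle\gamma^*(t_n),\gamma(t_n)-x\rangle<0. \tag{2.1}$$

It has **finite energy at $x_0$** if $\sup_t\langle\gamma^*(t),\gamma(t)-x_0\rangle<\infty$. By (M), $\|\gamma^*(t)\|\to\infty$ along every escape path.

These notions do not change under an equivalent norm. By Troyanski's theorem [18], we may and do assume that $X$ and $X^*$ are locally uniformly convex. The duality map $D:X\to X^*$ is then single-valued, monotone and norm continuous, and

$$\langle Du_n-Du,u_n-u\rangle\to0\ \Longrightarrow\ u_n\to u. \tag{2.2}$$

The map $R=(T+D)^{-1}:X^*\to X$ is everywhere defined and single-valued [19, Chapter 32]. Monotonicity of $T$ gives

$$(\|Rk\|-\|Rl\|)^2\le\langle DRk-DRl,Rk-Rl\rangle\le\langle k-l,Rk-Rl\rangle. \tag{2.3}$$

Hence $R$ is bounded on bounded sets and, by (2.2), continuous. Continuous paths in the graph of $T$ thus correspond to continuous paths $\nu$ in $X^*$, through $\gamma=R\nu$ and $\gamma^*=\nu-D\gamma$.

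We need two auxiliary lemmas. The first is of a familiar kind (cf. [5, 7]).

**Lemma 2.2.** *Let $A$ be pseudomonotone.*

(i) *If $u_n\rightharpoonup u$ and $a_n\in Au_n$, then $\liminf\langle a_n,u_n-u\rangle\ge0$. If also $\limsup\langle a_n,u_n-u\rangle\le0$, then $(a_n)$ is bounded and its weak cluster points lie in $Au$.*

(ii) *$A$ is locally bounded.*

*Proof.* (i) Suppose $\limsup\langle a_n,u_n-u\rangle\le0$. Taking $y=u$ in (3) gives $\langle a_n,u_n-u\rangle\to0$. Applied to subsequences, this proves the first assertion. Now (3) reads
$$\liminf\langle a_n,z\rangle\ge\min_{a\in Au}\langle a,z\rangle\quad\text{for all }z\in X.$$
The Banach–Steinhaus and separation theorems give the rest.

(ii) Suppose $u_n\to u$, $a_n\in Au_n$ and $\|a_n\|\to\infty$. By (i), we may assume $\langle a_n,u_n-u\rangle\ge c>0$. The set
$$\{\langle b,v-u\rangle: v\in[u,u_n],\ b\in Av\}$$
is the image of a segment under an upper semicontinuous map whose values are nonempty compact intervals. It is therefore an interval, and it contains $[0,c]$. For large $n$ we can thus find $v_n\in[u,u_n]$ and $b_n\in Av_n$ with $\langle b_n,v_n-u\rangle=\|u_n-u\|^{1/2}$. Then $\|b_n\|\ge\|u_n-u\|^{-1/2}\to\infty$, contrary to (i). □

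**Lemma 2.3.** *Given $c\in X$ and $M,\delta>0$, there is $r\in(0,\delta]$ with the following property. If $\|k\|,\|l\|\le M$ and $Rk,Rl\in B(c,r)$, then $R([k,l])\subset B(c,\delta)$.*

*Proof.* Let $k_n,l_n$ be bounded, with $v_n=Rk_n\to c$ and $z_n=Rl_n\to c$. Put $w_n=R((1-\sigma_n)k_n+\sigma_nl_n)$, where $\sigma_n\in[0,1]$. It suffices to prove $w_n\to c$, and by symmetry we may take $\sigma_n\le1/2$. Two applications of (2.3) yield

$$(1-\sigma_n)\langle Dw_n-Dv_n,w_n-v_n\rangle+\sigma_n\langle Dw_n-Dz_n,w_n-z_n\rangle\le\sigma_n(1-\sigma_n)\langle l_n-k_n,z_n-v_n\rangle.$$

The right side tends to $0$ and both terms on the left are nonnegative. Since $(w_n)$ is bounded and $Dv_n\to Dc$, we get $\langle Dw_n-Dc,w_n-c\rangle\to0$, and (2.2) applies. □

## 3. SURJECTIVITY AND ESCAPE PATHS

### 3.1. A Continuation Result

We deform $D$ into $A$ and follow the solutions, in the spirit of Leray and Schauder. No degree is available here (see Remark 4.3). We use instead the Urysohn function device from Granas's topological transversality [8].

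**Lemma 3.1.** *Let $x_0$ be admissible for $T$, and let $A$ be pseudomonotone and $x_0$-coercive at infinity. If $T+A$ is not onto, then $T$ has an escape path. If $A$ is $x_0$-coercive, the path can be chosen with finite energy at $x_0$.*

*Proof.* After a translation and the subtraction of a constant from $A$, we have $x_0=0$ and $0\notin\operatorname{ran}(T+A)$. Let $\Sigma$ be the set of triples $(u,\lambda,a)$ such that $\lambda\in[0,1]$, $a\in Au$ and

$$u^*:=-(1-\lambda)Du-\lambda a\in Tu. \tag{3.1}$$

Let $S$ be the projection of $\Sigma$ on $X$. It contains $R0$. Pairing (3.1) with $u$ gives $\min\{\|u\|^2,\langle a,u\rangle\}\le c(1+\|u\|)$, so $S$ is bounded.

*Step 1. Let $(u_n,\lambda_n,a_n)\in\Sigma$, $u_n\rightharpoonup u$ and $\limsup\langle u_n^*,u_n-u\rangle\ge0$. Then $u\in S$ and, along a subsequence, $u_n\to u$ and $\lambda_n\to\lambda<1$.*

Pass to a subsequence with $\lambda_n\to\lambda$ and $\liminf\langle u_n^*,u_n-u\rangle\ge0$. The two sequences
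$$(1-\lambda_n)\langle Du_n,u_n-u\rangle,\qquad\lambda_n\langle a_n,u_n-u\rangle$$
have nonnegative lower limits, and their sum has a nonpositive upper limit. Hence both tend to $0$.

If $\lambda<1$, then $u_n\to u$ by (2.2), and $(a_n)$ is bounded by Lemma 2.2(ii). So $\langle a_n,u_n-u\rangle\to0$, whether $\lambda<1$ or $\lambda=1$. By Lemma 2.2(i) we may assume $a_n\rightharpoonup a\in Au$. Then (M) gives $(u,\lambda,a)\in\Sigma$. Since $0\notin Tu+Au$, we must have $\lambda<1$. This proves Step 1.

By (M), the upper limit condition of Step 1 holds whenever $(u_n^*)$ is bounded. Consequently $S$ is closed, and every subset of $S$ on which $A$ is bounded is relatively compact.

*Step 2. No compact, relatively open subset $S_0$ of $S$ contains $R0$.*

Suppose that such an $S_0$ exists. By Step 1 there is $\bar\lambda\in(0,1)$ such that $\lambda<\bar\lambda$ for all $(u,\lambda,a)\in\Sigma$ with $u\in S_0$. Choose a bounded open set $U$ on which $A$ is bounded and such that $U\cap S=S_0$. Choose a continuous $\mu:X\to[0,\bar\lambda]$ equal to $\bar\lambda$ on $S_0$ and to $0$ outside $U$, and set
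$$A_1u=(1-\mu(u))Du+\mu(u)Au .$$

This operator is bounded on bounded sets and equals $D$ outside $U$, so it is coercive with respect to every point. By Lemma 2.2 and (2.2), it satisfies $(S)_+$ and has a sequentially norm$\times$weak closed graph. By (S) and Theorem 2.1 there is $u$ with $0\in Tu+A_1u$. Thus $(u,\mu(u),a)\in\Sigma$ for some $a$.

If $\mu(u)=0$, then $u=R0\in S_0$, where $\mu\neq0$. So $\mu(u)>0$ and $u\in U\cap S=S_0$. But then $\mu(u)=\bar\lambda$, contrary to the choice of $\bar\lambda$.

*Step 3. An infinite chain in $S$.*

For each $c\in S$ choose $M(c)\ge1$, and then $0<\delta(c)\le M(c)^{-2}$, such that
$$\|v\|+\|a\|\le M(c),\qquad\|Dv-Dc\|\le1/M(c)\qquad\text{for }v\in B(c,\delta(c)),\ a\in Av.$$
Let $r(c)$ be given by Lemma 2.3. The metric space $S$ has a locally finite open cover $(U_i)$ that refines the cover by the balls $B(c,r(c))$. Each $U_i$ has compact closure in $S$, so it meets only finitely many of the others.

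Join two indices when the corresponding sets meet, and consider the component of this graph that contains an index $i_0$ with $R0\in U_{i_0}$. The union of its sets is open and closed in $S$. If the component were finite, this union would be compact, contrary to Step 2. By König's lemma there are therefore distinct indices $i_0,i_1,\dots$ and points $u_n\in U_{i_n}\cap U_{i_{n+1}}$.

Choose $(u_n,\lambda_n,a_n)\in\Sigma$. Since $S$ is closed and the cover is locally finite, $(u_n)$ has no norm convergent subsequence. Step 1 then shows that $\|u_n^*\|\to\infty$ and that

$$n_j\to\infty,\ u_{n_j}\rightharpoonup x\quad\Longrightarrow\quad\limsup_j\langle u_{n_j}^*,u_{n_j}-x\rangle<0. \tag{3.2}$$

*Step 4. The path.*

The points $u_n,u_{n+1}$ lie in a common ball $B(c_n,r(c_n))$. Put $M_n=M(c_n)$ and
$$k_n=u_n^*+Du_n=\lambda_n(Du_n-a_n).$$
The norms of $u_n^*,u_{n+1}^*,k_n,k_{n+1}$ are at most $M_n$. In particular, $M_n\to\infty$.

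For $t=n+\sigma$ with $0\le\sigma\le1$, define $\nu(t)=(1-\sigma)k_n+\sigma k_{n+1}$, and let $\gamma=R\nu$, $\gamma^*=\nu-D\gamma$. Lemma 2.3 gives $\gamma(t)\in B(c_n,\delta(c_n))$. Hence
$$\|\gamma(t)-u_n\|,\ \|\gamma(t)-u_{n+1}\|\le\frac2{M_n^2},\qquad\|\gamma^*(t)-(1-\sigma)u_n^*-\sigma u_{n+1}^*\|\le\frac2{M_n}.$$
For every fixed $x$ it follows that, as $t\to\infty$,

$$\langle\gamma^*(t),\gamma(t)-x\rangle=(1-\sigma)\langle u_n^*,u_n-x\rangle+\sigma\langle u_{n+1}^*,u_{n+1}-x\rangle+o(1). \tag{3.3}$$

Let $t_j=n_j+\sigma_j\to\infty$ and $\gamma(t_j)\rightharpoonup x$. Then $u_{n_j}$ and $u_{n_j+1}$ both converge weakly to $x$, and neither has a norm convergent subsequence. Thus (2.1) follows from (3.2) and (3.3).

Finally, if $A$ is $0$-coercive, then $\langle u_n^*,u_n\rangle\le-\lambda_n\langle a_n,u_n\rangle$ is bounded above. By (3.3) with $x=0$, the energy is finite. □

### 3.2. A Construction

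Klee [13] obtained maps without fixed points by sliding along a closed topological ray. We use the same idea in a thin tube around an escape path. Condition (2.1) is what preserves $(S)_+$.

**Lemma 3.2.** *Let $(\gamma,\gamma^*)$ be an escape path and $\nu=\gamma^*+D\gamma$. Suppose that $\nu(0)=0$ and*

$$\gamma(t)\ne R(\vartheta\nu(s))\quad\text{for }0\le s<t,\ 0\le\vartheta\le1. \tag{3.4}$$

*Then there is a continuous $(S)_+$ operator $A:X\to X^*$, equal to $D$ outside a bounded set, such that $0\notin\operatorname{ran}(T+A)$. If the path has finite energy at $x_0$, then $A$ is $x_0$-coercive. If $T$ is single-valued, we can also arrange that*

$$\|Au\|\le\|Tu\|+\|u\|+3\quad\text{on }\operatorname{dom}T. \tag{3.5}$$

*Proof.* By (3.4), $\gamma$ is injective. By (2.1), $\gamma(t_n)$ can converge in norm only if $(t_n)$ is bounded. So $\gamma$ is a homeomorphism onto a closed set $\Gamma$, and Tietze's theorem provides a continuous $\tau:X\to[0,\infty)$ with $\tau(\gamma(t))=t$.

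Choose a continuous $\eta:[0,\infty)\to(0,1]$ such that $\|\nu(s)-\nu(t)\|\le1/(1+t)$ whenever $|s-t|\le\eta(t)$. Define continuous functions on $X$ by
$$s_-=\max\{0,\tau-\eta(\tau)\},\qquad s_+=\tau+\eta(\tau).$$
The set
$$E=\{u: u=R(\vartheta\nu(s_-(u)))\text{ for some }\vartheta\in[0,1]\}$$
is closed, and $E\cap\Gamma=\{\gamma(0)\}$ by (3.4). Near $\gamma(0)$ we have $s_-=0$, so $\gamma(0)=R0$ is an isolated point of $E$. Hence $E'=E\setminus\{\gamma(0)\}$ is closed and disjoint from $\Gamma$.

Let $V$ be the set of $u\notin E'$ such that, with $\tau=\tau(u)$,

$$(1+\|\gamma^*(\tau)\|)\,\|u-\gamma(\tau)\|+\|Du-D\gamma(\tau)\|<\frac1{1+\tau}. \tag{3.6}$$

This is a bounded open neighborhood of $\Gamma$. If $T$ is single-valued, we also require $\|Tu\|>\|\gamma^*(\tau)\|-1$, where $\|Tu\|=+\infty$ outside $\operatorname{dom}T$. This condition holds on $\Gamma$, and it is open because $u\mapsto\|Tu\|$ is lower semicontinuous by (M).

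Take an open set $W$ with $\Gamma\subset W\subset\overline W\subset V$, and continuous functions $\theta,\omega:X\to[0,1]$ such that
$$\theta=1\text{ on }W,\quad\theta=0\text{ off }V,\qquad\omega=1\text{ on }\Gamma,\quad\omega=0\text{ off }W.$$
Put $s=(1-\omega)s_-+\omega s_+$ and
$$Au=Du-\theta(u)\,\nu(s(u)).$$
Then $A$ is continuous and equals $D$ outside $V$.

*There is no zero.* The inclusion $0\in Tu+Au$ means that $u=R(\theta(u)\nu(s(u)))$. If $u\in W$, this gives $u=\gamma(s(u))\in\Gamma$. Then $\tau(u)=s(u)=s_+(u)$, which is false. If $u\notin W$, then $s(u)=s_-(u)$ and $u\ne\gamma(0)$, so $u\in E'$. Then $\theta(u)=0$ and $u=R0=\gamma(0)$, again a contradiction.

*The estimates.* For $u\in V$, (3.6) and the choice of $\eta$ give

$$Au=(1-\theta)Du-\theta\gamma^*(\tau)+e(u),\qquad\|e(u)\|\le\frac2{1+\tau}. \tag{3.7}$$

This implies (3.5) when $T$ is single-valued. Using (3.6) once more, we get for each fixed $x$, uniformly in $u\in V$,

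$$\langle Au,u-x\rangle=(1-\theta)\langle Du,u-x\rangle-\theta\langle\gamma^*(\tau),\gamma(\tau)-x\rangle+O\Big(\frac1{1+\tau}\Big). \tag{3.8}$$

With $x=x_0$, this shows that finite energy implies $x_0$-coercivity.

*The condition $(S)_+$.* Let $u_n\rightharpoonup x$ and $\limsup\langle Au_n,u_n-x\rangle\le0$. Suppose that, along a subsequence, $u_n\in V$ and $\tau_n=\tau(u_n)\to\infty$. Then $u_n-\gamma(\tau_n)\to0$. By (2.1) and (2.2), both
$$\langle Du_n,u_n-x\rangle\quad\text{and}\quad-\langle\gamma^*(\tau_n),\gamma(\tau_n)-x\rangle$$
have positive lower limits. By (3.8), so does $\langle Au_n,u_n-x\rangle$, which is impossible.

Hence $\tau(u_n)$ is bounded over those $n$ for which $u_n\in V$. The vectors $\theta(u_n)\nu(s(u_n))$ therefore lie in a compact set. It follows that $\limsup\langle Du_n,u_n-x\rangle\le0$, and $u_n\to x$. □

### 3.3. The Criterion

We can now state the main result. Denote by $T\times0$ the maximal monotone operator $(u,r)\mapsto Tu\times\{0\}$ on $X\times\mathbb R$.

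**Theorem 3.3.** *Let $x_0$ be admissible for $T$. Consider the assertions:*

(a) *$T$ has no escape path of finite energy at $x_0$;*

(b) *$(T\times0)+A$ is onto for every pseudomonotone $(x_0,0)$-coercive $A$ on $X\times\mathbb R$;*

(c) *$T+A$ is onto for every pseudomonotone $x_0$-coercive $A$ on $X$.*

*Then* (a)$\Leftrightarrow$(b)$\Rightarrow$(c). *If $T$ is single-valued, all three are equivalent.*

*When* (a) *fails, the counterexample to* (b), *and to* (c) *for single-valued $T$, can be taken single-valued, continuous, of class $(S)_+$, and equal to the duality map outside a bounded set.*

*The same statements hold if "of finite energy at $x_0$" is deleted and "coercive" is replaced by "coercive at infinity".*

*Proof.* The two versions are proved together. Lemma 3.1 gives (a)$\Rightarrow$(c).

The first component of an escape path of $T\times0$ is an escape path of $T$ with the same energy, because bounded real sequences have convergent subsequences. So Lemma 3.1, applied to $T\times0$, gives (a)$\Rightarrow$(b).

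Suppose now that (a) fails, with the path $(\gamma,\gamma^*)$. By placing a segment in front of $\nu=\gamma^*+D\gamma$, we may assume $\nu(0)=0$. Give $X\times\mathbb R$ the norm $(\|u\|^2+r^2)^{1/2}$. The map $R$ associated with $T\times0$ is then $(k,\rho)\mapsto(Rk,\rho)$. The pair
$$t\mapsto\Big(\gamma(t),\frac t{1+t}\Big),\qquad t\mapsto(\gamma^*(t),0)$$
is an escape path of $T\times0$ with the same energy. It satisfies (3.4), because $\vartheta s/(1+s)<t/(1+t)$ for $s<t$. By Lemma 3.2 and (S), assertion (b) fails.

Finally, let $T$ be single-valued, so that $R$ is injective. The pairs $(t,k)$ with
$$\|k-\nu(t)\|+\|DRk-D\gamma(t)\|+(1+\|\gamma^*(t)\|)\|Rk-\gamma(t)\|<\frac1{1+t}$$
form an open neighborhood of the graph of $\nu$. It contains the graph of a piecewise affine map $\tilde\nu$ with successive vertices $k_0=0,k_1,k_2,\dots$, attained at times tending to infinity. The space $X$ is infinite dimensional, since it carries an escape path. By moving the vertices slightly we can therefore make $k_1,k_2,\dots$ linearly independent.

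Put $\tilde\gamma=R\tilde\nu$ and $\tilde\gamma^*=\tilde\nu-D\tilde\gamma$. As $t\to\infty$, we have $\tilde\gamma-\gamma\to0$ and
$$\langle\tilde\gamma^*,\tilde\gamma-x\rangle-\langle\gamma^*,\gamma-x\rangle\to0\quad\text{for every }x.$$
So the new path is an escape path, of finite energy if the old one is.

It remains to check (3.4), which now says that $\tilde\nu(t)\ne\vartheta\tilde\nu(s)$ for $s<t$. Let $\ell$ be the linear form on the span of the vertices with $\ell(k_n)=1$ for $n\ge1$. The function $\ell\circ\tilde\nu$ is nondecreasing, and positive on $(0,\infty)$. Thus $\tilde\nu(t)=\vartheta\tilde\nu(s)$ would force $\vartheta=1$, contrary to the injectivity of $\tilde\nu$. By Lemma 3.2, assertion (c) fails. □

**Remark 3.4.** If $T(\cdot+x_0)$ is strongly quasi-bounded, then (a) holds, since $\|\gamma^*\|\to\infty$ along escape paths. For multivalued $T$, we do not know whether (c) alone implies (a).

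**Remark 3.5.** Let $A$ be as in Lemma 3.1, and suppose that
$$\|a\|\le q\|u^*\|+\psi(\|u\|)\quad\text{for }a\in Au,\ u^*\in Tu,$$
where $q<1$ and $\psi$ is locally bounded. Then $T+A$ is onto, for otherwise (3.1) would bound the sequence $(u_n^*)$ of Step 3. For linear $T$, conditions of this form go back to Lions [15, Chapter 3]. By (3.5), the restriction $q<1$ is sharp.

## 4. LINEAR OPERATORS

Let $L:\operatorname{dom}L\subset X\to X^*$ be linear, single-valued and maximal monotone. Its *energy norm* on $\operatorname{dom}L$ is
$$\|u\|_L=(\|u\|^2+\langle Lu,u\rangle)^{1/2}.$$
Strong quasi-boundedness of $L$ means $\|Lu\|\le c\|u\|_L$, which forces $L$ to be bounded. Hence, without a hypothesis on $A$, Theorem 2.1 covers no unbounded linear operator. The following theorem settles this class completely.

**Theorem 4.1.** *The operator $L+A$ is onto for every pseudomonotone $0$-coercive $A$ if and only if at least one of the following holds:*

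(i) *there is $c$ such that $|\langle Lu,v\rangle|\le c\|u\|_L\|v\|_L$ for all $u,v\in\operatorname{dom}L$;*

(ii) *the set $\{u\in\operatorname{dom}L:\|u\|_L\le1\}$ is relatively compact in $X$.*

Condition (i) is the sector condition, familiar from the theory of non-symmetric forms [16].

*Proof.* Let $Y$ be the completion of $(\operatorname{dom}L,\|\cdot\|_L)$, and let $j:Y\to X$ be the continuous extension of the inclusion. Since $\langle Lu,u\rangle^{1/2}$ is a Hilbertian seminorm, $Y$ is a closed subspace of the product of $X$ and a Hilbert space. So $Y$ is reflexive.

An escape path has finite energy at $0$ exactly when $\gamma$ is bounded in $Y$. By Theorem 3.3, we have to show that such a path exists if and only if both (i) and (ii) fail.

Suppose that such a path exists. Then (ii) fails by (2.1). Choose $t_n\to\infty$ such that $u_n=\gamma(t_n)$ converges weakly in $Y$ to some $v$. Then $u_n\rightharpoonup x=jv$ in $X$. Let $v_m\in\operatorname{dom}L$ converge to $v$ in $Y$. By monotonicity,
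$$\langle Lu_n,u_n-x\rangle\ge\langle Lv_m,u_n-v_m\rangle+\langle Lu_n,j(v_m-v)\rangle .$$
If (i) held, we would have $|\langle Lu,jy\rangle|\le c\|u\|_L\|y\|_Y$ for all $y\in Y$. It would follow that
$$\liminf_n\langle Lu_n,u_n-x\rangle\ge-c'\|v_m-v\|_Y,$$
with $c'$ independent of $m$. Letting $m\to\infty$ contradicts (2.1). So (i) fails too.

Conversely, suppose that both conditions fail. The continuous functionals $v\mapsto\langle Ly,jv\rangle$ on $Y$, with $\|y\|_L\le1$, are not uniformly bounded. By the Banach–Steinhaus theorem they are unbounded at some $v\in Y$. Put $x=jv$. After rescaling, we obtain $y_m\in\operatorname{dom}L$ with
$$\|y_m\|_L\to0,\qquad\langle Ly_m,x\rangle\to+\infty .$$

Since (ii) fails, the energy ball contains a sequence that is uniformly separated and weakly convergent in $X$. Its normalized differences give $w_n\in\operatorname{dom}L$ with
$$\|w_n\|=1,\qquad w_n\rightharpoonup0,\qquad\sup\|w_n\|_L<\infty.$$
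Passing to a subsequence, we may assume $|\langle Dw_n,w_{n+1}\rangle|\le1/8$. For $0\le\sigma\le1$ we then have
$$\|(1-\sigma)w_n+\sigma w_{n+1}\|\ge\max\{1-9\sigma/8,\ 2\sigma-1\}\ge1/4 .$$

Let $v_n\in\operatorname{dom}L$ converge to $v$ in $Y$. Set $x_n=v_n+w_n+y_{m(n)}$, where $m(n)\ge n$ is so large that $\langle Lx_n,x\rangle\ge n$. Let $\gamma$ be the piecewise affine path with $\gamma(n)=x_n$. It is bounded in $Y$, and as $t\to\infty$,
$$\gamma(t)\rightharpoonup x,\qquad\liminf\|\gamma(t)-x\|\ge1/4,\qquad\langle L\gamma(t),\gamma(t)-x\rangle\to-\infty .$$
Thus $(\gamma,L\gamma)$ is an escape path of finite energy. □

Let us single out the time derivative. Let $V\subset H\subset V^*$ be an evolution triple with $V\neq\{0\}$, let $1<p<\infty$, and put $X=L^p(0,1;V)$. Define $Lu=u'$ on the functions $u\in X$ with $u'\in X^*$, subject either to $u(0)=0$ or to $u(0)=u(1)$. Both operators are maximal monotone [19, Chapter 32].

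**Corollary 4.2.** *For either boundary condition, there is a continuous, $0$-coercive operator $A:X\to X^*$ of class $(S)_+$ such that $u'+Au=0$ has no solution. In particular, Theorem 2.1 is false without its quasi-boundedness hypothesis.*

*Proof.* Fix $e\in V\setminus\{0\}$. The functions $u_n=\sin(2\pi nt)\,e$ and $v_n=(1-\cos2\pi nt)\,e$ vanish at both ends, so they are bounded in the energy norm. Since $\langle Lv_n,u_n\rangle=\pi n\|e\|_H^2$, condition (i) fails. Since $(u_n)$ has no norm convergent subsequence, (ii) fails. Apply Theorems 4.1 and 3.3. □

**Remark 4.3.** The operator $A$ acts on whole trajectories, and we do not claim that it is local in time. Since $A=D$ on large spheres, the example also rules out a degree for all continuous $(S)_+$ perturbations of $L$ that has the solution property, is invariant under affine homotopies, and is nonzero for $L+D$ on balls about the origin. Thus degree theories of the kind developed in [10, 11] cannot dispense with all boundedness hypotheses.

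## 5. MIXED EQUILIBRIUM PROBLEMS

We next look at the monotone terms that occur in [3, 9]. Let $C\subset X$ be closed and convex. Let $g:C\times C\to\mathbb R$ satisfy $g(x,x)=0$ and $g(x,y)+g(y,x)\le0$, with each $g(x,\cdot)$ convex and lower semicontinuous. Let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous.

**Theorem 5.1.** *Suppose that the maximal monotone operator $T$ satisfies $\operatorname{dom}T\subset C\cap\operatorname{dom}\varphi$ and*
$$\langle u^*,y-u\rangle\le g(u,y)+\varphi(y)-\varphi(u)\quad\text{for all }u^*\in Tu,\ y\in C.$$
*Then every $x_0\in C\cap\operatorname{dom}\varphi$ is admissible, and $T$ has no escape path of finite energy at $x_0$. Hence $T+A$ is onto for every pseudomonotone $x_0$-coercive $A$.*

*If $C\cap\operatorname{dom}\varphi$ is closed, then $T$ has no escape path at all, and $x_0$-coercivity at infinity suffices.*

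*Proof.* For $y\in C\cap\operatorname{dom}\varphi$, the monotonicity of $g$ gives

$$\langle u^*,u-y\rangle\ge g(y,u)+\varphi(u)-\varphi(y). \tag{5.1}$$

Both $g(y,\cdot)$ and $\varphi$ are weakly lower semicontinuous and have continuous affine minorants. Taking $y=x_0$ shows that $x_0$ is admissible.

Let $(\gamma,\gamma^*)$ be an escape path, with $t_n\to\infty$ and $\gamma(t_n)\rightharpoonup x$. If the energy is finite, (5.1) with $y=x_0$ bounds $\varphi(\gamma(t_n))$ from above, so $x\in C\cap\operatorname{dom}\varphi$. If this convex set is closed, it contains $x$ in any case. We may therefore take $y=x$ in (5.1), and obtain $\liminf\langle\gamma^*(t_n),\gamma(t_n)-x\rangle\ge0$. This contradicts (2.1), and Theorem 3.3 applies. □

**Remark 5.2.** The theorem covers every $T=\partial\varphi$. It also covers the operator generated by a bifunction $g$ that is upper hemicontinuous in its first variable, which is maximal monotone [1, 3]. Testing at the weak limit is the mechanism of [4, 9]. In [9], $\varphi$ is finite on a closed set and the coercivity function is not assumed bounded below, as in the last assertion of Theorem 5.1.

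When the domain is not closed, coercivity at infinity may or may not suffice. For barrier functions the threshold is exact.

**Theorem 5.3.** *Let $h:(0,\infty)\to\mathbb R$ be convex and $C^1$, with $h(0+)=+\infty$. On $\ell^2$, put $\varphi(u)=h(u_1)$ if $u_1>0$, and $\varphi(u)=+\infty$ otherwise. Then $\partial\varphi+A$ is onto for every pseudomonotone $A$ that is $e_1$-coercive at infinity if and only if*
$$\limsup_{s\downarrow0}\,s\,h'(s)=0 .$$

*Proof.* The operator $\partial\varphi(u)=h'(u_1)e_1$ is single-valued. The upper limit is at most $0$, because $h'<0$ near $0$.

Suppose that it is negative. Let $w$ be the piecewise affine path through $e_2,e_3,\dots$, and put $\gamma(t)=se_1+w(t)$ with $s=1/(1+t)$. Then $\gamma(t)\rightharpoonup0$, $\|\gamma(t)\|^2\ge1/2$ and $\langle\partial\varphi(\gamma),\gamma\rangle=sh'(s)$. This gives an escape path.

Suppose instead that $s_n\downarrow0$ and $s_nh'(s_n)\to0$. Along an escape path we would have $\|\gamma^*\|\to\infty$, and hence $\gamma_1(t)\to0$. By continuity, $\gamma_1(t_n)=s_n$ for large $n$ and suitable $t_n\to\infty$. Any weak cluster point $x$ of $\gamma(t_n)$ has $x_1=0$. So $\langle\gamma^*(t_n),\gamma(t_n)-x\rangle=s_nh'(s_n)\to0$, contrary to (2.1). Now apply Theorem 3.3. □

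**Remark 5.4.** The logarithmic barrier fails this test, although $\partial\varphi(\cdot+e_1)$ is then strongly quasi-bounded. So coercivity at infinity is not enough even in Theorem 2.1. One can also choose $h$ with $\liminf sh'(s)<0=\limsup sh'(s)$. Hence, in the last assertion of Theorem 3.3, paths cannot be replaced by sequences.

## 6. HEMIVARIATIONAL INEQUALITIES

### 6.1. Problem Formulation

Let $J:X\to\mathbb R$ be locally Lipschitz, with Clarke derivative $J^0$ and generalized gradient $\partial J$ [6]. Given $f\in X^*$, we seek $u\in X$, $u^*\in Tu$ and $a\in Au$ such that

$$\langle u^*+a-f,v\rangle+J^0(u;v)\ge0\quad\text{for all }v\in X. \tag{HI}$$

Equivalently, $f\in Tu+Au+\partial J(u)$. For $T=\partial\varphi$, a solution satisfies the variational-hemivariational inequality of [9, 17].

The class $QPM(X)$ of quasi-pseudomonotone functions [9, 17] consists of those $J$ for which $\limsup J^0(y_n;y-y_n)\le0$ whenever $y_n\rightharpoonup y$. As in [9], we impose

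$$J^0(y;x_0-y)\le k(1+\|y\|)\quad\text{for all }y\in X, \tag{6.1}$$

with a constant $k$.

### 6.2. Existence Theorem

**Theorem 6.1.** *Assume that:*

(i) *$x_0$ is admissible for $T$, and $T$ has no escape path of finite energy at $x_0$;*

(ii) *$A$ is pseudomonotone and $x_0$-coercive, and (6.1) holds;*

(iii) *either $\partial J$ is pseudomonotone, or $J\in QPM(X)$ and $A$ satisfies $(S)_+$.*

*Then* (HI) *has a solution for every $f$.*

*Proof.* By (6.1), $A+\partial J$ is $x_0$-coercive. In the first case of (iii), it is pseudomonotone as a sum of two pseudomonotone operators [5]. In the second case, it satisfies $(S)_+$, because $\langle\zeta_n,y_n-y\rangle\ge-J^0(y_n;y-y_n)$ for $\zeta_n\in\partial J(y_n)$. Both summands are locally bounded and have sequentially norm$\times$weak closed graphs, so (S) applies. Theorem 3.3 concludes the proof. □

Note that $A$ and $J$ are defined on all of $X$ here, whereas [9] requires them only on the constraint set.

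### 6.3. An Example

The condition on escape paths cannot be omitted from Theorem 6.1, even when $A$ is bounded and $J$ is smooth.

**Theorem 6.2.** *Let $X=L^2(0,2\pi)$, and let $T=L$ be the derivative with periodic boundary conditions. There exist a continuous $(S)_+$ operator $A:X\to X$ with $\sup_y\|Ay-y\|<\infty$, and a $C^\infty$ function $J\in QPM(X)$ satisfying (6.1) with $x_0=0$, such that* (HI) *has no solution for $f=0$.*

*Proof.* Split $X=X_0\oplus\mathbb R$ isometrically into the functions of mean zero and the constants, and write $y=(u,r)$. Then $L(u,r)=(Lu,0)$, and $L$ is skew.

*Step 1. A path.* For $k,n\ge1$ put
$$a_k=\frac{\cos4^kt}{\sqrt\pi},\qquad b_k=\frac{\sin4^kt}{\sqrt\pi},\qquad x=\sum_{k\ge1}2^{-k}a_k,\qquad x_n=b_n+\sum_{k\le n-2}2^{-k}a_k .$$
Then $\langle Lx_n,x\rangle=2^n$ and $\langle Lx_n,x_{n+1}\rangle=0$. Every point $q\in[x_n,x_{n+1}]$ satisfies $1/2\le\|q\|^2\le4/3$.

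Let $r_n=1-2^{-n}$, and define $p:(-\infty,1)\to X_0$ as follows. It vanishes for $r\le0$ and runs along $[0,x_1]$ for $r\in[0,r_1]$. For $r\in[r_n,r_{n+1}]$, it runs along the radial projection of $[x_n,x_{n+1}]$ on the unit sphere. We parametrize these pieces smoothly, with $p$ constant near $0$ and near each $r_n$. Then $p$ and $\nu=p+Lp$ are $C^\infty$, and $\langle\nu,p\rangle=\|p\|^2\le1$.

A dot will denote $d/dr$. For $r\ge r_1$ we have $\langle p,\dot p\rangle=0$. We also have $\langle Lp,\dot p\rangle=0$, because the form $\langle L\cdot,\cdot\rangle$ vanishes on $\operatorname{span}\{x_n,x_{n+1}\}$. Hence

$$\sup_r|\langle\nu(r),\dot p(r)\rangle|<\infty. \tag{6.2}$$

As $r\uparrow1$, the path $p(r)$ has no norm cluster point, its weak cluster points are positive multiples of $x$, and $\langle Lp(r),x\rangle\to+\infty$. Consequently

$$\rho_n\to1,\ p(\rho_n)\rightharpoonup u\quad\Longrightarrow\quad\langle\nu(\rho_n),p(\rho_n)-u\rangle\to-\infty. \tag{6.3}$$

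*Step 2. The potential.* Fix a smooth function $h\ge0$ on $\mathbb R$ such that $h'$ has compact support, $0\le h'\le1$, and $h'=1$ near $0$. Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$.

Choose smooth positive functions $\delta$ and then $\varepsilon$ on $(-\infty,1)$, both constant for $r\le0$, such that
$$\delta\,(1+\|\nu\|+\|\dot\nu\|)\le\min\{1,1-r\},$$
$$|\dot\varepsilon|\le1,\qquad\varepsilon\,(\|\dot p\|+|\dot\delta|)\le\delta,\qquad4\varepsilon\|h\|_\infty\|\chi'\|_\infty\le\delta^2 .$$
Each can be taken of the form $\int_r^1m$, where $m$ is smooth, zero on $(-\infty,0]$, and positive but sufficiently small on $(0,1)$.

For $r<1$ define
$$J(u,r)=-\varepsilon\,h(z)\,\chi(\xi),\qquad z=\frac{\langle\nu,u-p\rangle}{\varepsilon},\qquad\xi=\frac{\|u-p\|^2}{\delta^2},$$
and put $J=0$ for $r\ge1$. This function vanishes outside the tube
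$$Z=\{(u,r):r<1,\ \|u-p(r)\|\le\delta(r)\}.$$
The tube is closed in $X$, because $\delta\to0$ and $p$ has no norm cluster point as $r\uparrow1$. Thus $J$ is $C^\infty$. Differentiation gives
$$\nabla_uJ=-\theta\nu+\kappa(u-p),\qquad\theta=h'(z)\chi(\xi)\in[0,1],\qquad\kappa=-\frac{2\varepsilon h(z)\chi'(\xi)}{\delta^2}\in[0,\tfrac12],$$
$$\partial_rJ=-\chi\Big[\dot\varepsilon\,(h-zh')+h'\big(\langle\dot\nu,u-p\rangle-\langle\nu,\dot p\rangle\big)\Big]+2\varepsilon h\chi'\Big[\frac{\langle u-p,\dot p\rangle}{\delta^2}+\frac{\xi\dot\delta}{\delta}\Big].$$
All terms containing $\theta$ or $\kappa$ are understood to vanish outside $Z$.

By (6.2) and the choice of $\delta$ and $\varepsilon$, the function $\partial_rJ$ is bounded. Also $\langle\nu,u\rangle\le2$ on $Z$. Hence $\langle\nabla J(y),y\rangle\ge-k(1+\|y\|)$ for some $k$, which is (6.1).

To see that $J\in QPM(X)$, let $y_n=(u_n,\rho_n)\rightharpoonup y=(u,r)$. If $r<1$, then $p(\rho_n)$ and $\nu(\rho_n)$ converge in norm, so
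$$\langle\nabla J(y_n),y_n-y\rangle=\kappa(y_n)\|u_n-u\|^2+o(1).$$
If $r\ge1$, only the terms with $y_n\in Z$ matter. If there are infinitely many, then along them $\rho_n\to1$, $p(\rho_n)\rightharpoonup u$, and
$$\langle\nabla J(y_n),y_n-y\rangle=-\theta(y_n)\langle\nu(\rho_n),p(\rho_n)-u\rangle+o(1).$$
By (6.3), the lower limit is nonnegative here as well. So $J\in QPM(X)$.

*Step 3. The equation.* The curve $\Gamma=\{(p(r),r):r<1\}$ is closed and lies in the interior of $\{\theta=1\}$. Choose a continuous $\omega:X\to[0,1]$ equal to $1$ on $\Gamma$ and to $0$ outside that interior. Define
$$A(u,r)=\big(u-\kappa(u-p),\ r-2\omega-\partial_rJ\big).$$
This operator is continuous, and $Ay-y$ is uniformly bounded.

Let $y_n\rightharpoonup y$ as above. If $r<1$, then
$$\langle Ay_n,y_n-y\rangle=(1-\kappa(y_n))\|u_n-u\|^2+o(1).$$
If $r\ge1$, the term $\kappa(u_n-p)$ tends to $0$, and the same quantity equals $\|u_n-u\|^2+o(1)$. Hence $A$ satisfies $(S)_+$.

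A solution of (HI) with $f=0$ satisfies $Ly+Ay+\nabla J(y)=0$, that is,
$$Lu+u=\theta(y)\nu(r),\qquad r=2\omega(y).$$
If $\omega(y)>0$, then $\theta(y)=1$ and $r<1$. Since $I+L$ is injective, $u=p(r)$. So $\omega(y)=1$ and $r=2$, a contradiction. If $\omega(y)=0$, then $r=0$, $\nu(r)=0$ and $u=0$. So $y\in\Gamma$ and $\omega(y)=1$, again a contradiction. □

## REFERENCES

[1] K. AOYAMA, Y. KIMURA AND W. TAKAHASHI, Maximal monotone operators and maximal monotone functions for equilibrium problems, *J. Convex Anal.*, **15** (2008), 395–409.

[2] T.M. ASFAW AND A.G. KARTSATOS, Variational inequalities for perturbations of maximal monotone operators in reflexive Banach spaces, *Tohoku Math. J. (2)*, **66** (2014), 171–203.

[3] E. BLUM AND W. OETTLI, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.

[4] H. BRÉZIS, L. NIRENBERG AND G. STAMPACCHIA, A remark on Ky Fan's minimax principle, *Boll. Un. Mat. Ital. (4)*, **6** (1972), 293–300.

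[5] F.E. BROWDER AND P. HESS, Nonlinear mappings of monotone type in Banach spaces, *J. Funct. Anal.*, **11** (1972), 251–294.

[6] F.H. CLARKE, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] P.M. FITZPATRICK, P. HESS AND T. KATO, Local boundedness of monotone-type operators, *Proc. Japan Acad.*, **48** (1972), 275–277.

[8] A. GRANAS AND J. DUGUNDJI, *Fixed Point Theory*, Springer, New York, 2003.

[9] E.M. KALMOUN, On Ky Fan's minimax inequalities, mixed equilibrium problems and hemivariational inequalities, *J. Inequal. Pure Appl. Math.*, **2**(1) (2001), Article 12.

[10] A.G. KARTSATOS AND J. QUARCOO, A new topological degree theory for densely defined $(S_+)_L$-perturbations of multivalued maximal monotone operators in reflexive separable Banach spaces, *Nonlinear Anal.*, **69** (2008), 2339–2354.

[11] A.G. KARTSATOS AND I.V. SKRYPNIK, A new topological degree theory for densely defined quasibounded $(\tilde S_+)$-perturbations of multivalued maximal monotone operators in reflexive Banach spaces, *Abstr. Appl. Anal.*, **2005**, no. 2, 121–158.

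[12] N. KENMOCHI, Nonlinear operators of monotone type in reflexive Banach spaces and nonlinear perturbations, *Hiroshima Math. J.*, **4** (1974), 229–263.

[13] V.L. KLEE, Some topological properties of convex sets, *Trans. Amer. Math. Soc.*, **78** (1955), 30–45.

[14] V.K. LE, A range and existence theorem for pseudomonotone perturbations of maximal monotone operators, *Proc. Amer. Math. Soc.*, **139** (2011), 1645–1658.

[15] J.-L. LIONS, *Quelques méthodes de résolution des problèmes aux limites non linéaires*, Dunod, Paris, 1969.

[16] Z.-M. MA AND M. RÖCKNER, *Introduction to the Theory of (Non-Symmetric) Dirichlet Forms*, Springer, Berlin, 1992.

[17] Z. NANIEWICZ AND P.D. PANAGIOTOPOULOS, *Mathematical Theory of Hemivariational Inequalities and Applications*, Marcel Dekker, New York, 1995.

[18] S.L. TROYANSKI, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, *Studia Math.*, **37** (1971), 173–180.

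[19] E. ZEIDLER, *Nonlinear Functional Analysis and its Applications II/B: Nonlinear Monotone Operators*, Springer, New York, 1990.
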